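# A SHORT PROOF OF LEARNING RATES FOR LARGE MARGIN UNIFIED MACHINES WITH NON-I.I.D. SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the learning rates of Benabid, Su and Xiang for large margin unified machines (LUMs) trained on a β-mixing sample with drifting marginals. The regularizer contributes a negative quadratic term to the error decomposition. When this term is kept, the sample error is subadditive over subsamples and can be bounded by completing a square. No projection operator, covering number or iteration is needed. The proof also removes the capacity assumption and the restriction $q>1/2$, and it improves the attainable exponent. Hölder continuity of the regression function is used in the original proof but omitted from the original statements, and we show that they fail without it.

**Keywords** Large margin unified machines, β-mixing sequence, offset empirical process, reproducing kernel Hilbert spaces.

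**MSC(2010)** 68Q32, 62H30.

## 1. Introduction

Observations collected over time are usually dependent, and their distribution may change. Yu [16] treated dependence by comparing a mixing sequence with independent blocks. Smale and Zhou [14] studied online learning with converging marginal distributions. Guo and Shi [6] allowed both effects in regularized classification. For the LUM losses of Liu, Zhang and Wu [13], Fan and Xiang [5] obtained rates under i.i.d. sampling, and Benabid, Su and Xiang [4] obtained rates under non-i.i.d. sampling. This paper gives a simpler proof of the theorems of [4].

Let $X\subset\mathbb R^d$ be compact and $Y=\{-1,1\}$. Let $P$ be a probability measure on $Z=X\times Y$, with marginal $P_X$ and regression function $f_P(x)=2P(y=1|x)-1$. The misclassification error $\mathcal R(\mathcal C)=P\{\mathcal C(x)\ne y\}$ is smallest at the Bayes rule $f_c=\operatorname{sgn}(f_P)$, where $\operatorname{sgn}(0)=1$.

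**Definition 1.1.** For $0\le p<\infty$ and $0<q<\infty$, the LUM loss is
$$
V(t)=\begin{cases}1-t,& t<\frac p{1+p},\\[1mm] \frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q,& t\ge\frac p{1+p}.\end{cases}
$$

This function is positive, convex and continuously differentiable, with $|V'|\le1$, $V(0)=1$ and $V'(0)=-1$.

Let $K\not\equiv0$ be a Mercer kernel on $X$, and let $\mathcal H_K$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, so that $|f(x)|=|\langle f,K_x\rangle|\le\kappa\|f\|$. Given a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$, the estimator is
$$
f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^mV(y_if(x_i))+\lambda\|f\|^2\Big\}.\tag{1.1}
$$
The law $P^{(i)}$ of $z_i$ has conditional distribution $P(y|x)$ and a marginal $P_X^{(i)}$ that may depend on $i$.

The proof in [4], which is the only earlier one we know, truncates $f_{\mathbf z,\lambda}$ at a growing level. It then estimates two sample errors by independent blocks and covering numbers, and improves the bound on $\|f_{\mathbf z,\lambda}\|$ by iteration. We replace these steps by one estimate for one supremum.

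The ingredients have precedents. For i.i.d. samples, a high-probability error of order $1/(\lambda m)$ is due to Sridharan, Shalev-Shwartz and Srebro [15]; see Nguyen-Cung and Nguyen [17] for general strongly convex Lipschitz losses. Localization by a negative quadratic term is the offset method of Liang, Rakhlin and Sridharan [12]. Lecué and Rigollet [10] and Kanade, Rebeschini and Vaškevičius [8] apply symmetrization and contraction to exponential moments of such processes. Interleaved subsamples of mixing sequences appear in Kuznetsov and Mohri [9] and Barrera and Gobet [1], and combining subsamples by convexity goes back to Hoeffding [7]. Our contribution is to combine these ideas, with the regularizer as the offset, into a direct proof. Every estimate taken from this literature is proved below.

## 2. Notations and main results

Fix $0<s\le1$. The Hölder space $C^s(X)$ has norm $\|f\|_{C^s}=\|f\|_\infty+|f|_{C^s}$, where $|f|_{C^s}=\sup_{x\neq x'}|f(x)-f(x')|/|x-x'|^s$.

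**Assumption 2.1.** *We have $f_P\in C^s(X)$, and for some $C>0$ and $0<\omega<1$,*
$$
\Big|\int_Xf\,d(P_X^{(i)}-P_X)\Big|\le C\omega^i\|f\|_{C^s},\qquad f\in C^s(X),\ i\ge1.\tag{2.1}
$$

**Definition 2.1.** Let $\sigma_i^j$ be the σ-algebra generated by $\{z_t:i\le t\le j\}$, and put
$$
\beta(k)=\sup_{j\ge1}\mathbb E\sup_{A\in\sigma_{j+k}^\infty}\big|\operatorname{Prob}(A|\sigma_1^j)-\operatorname{Prob}(A)\big|.
$$
The sequence is **algebraically β-mixing** if $\beta(k)\le\beta_0k^{-\vartheta}$ for all $k\ge1$. It is **exponentially β-mixing** if $\beta(k)\le\beta_0\exp(-\beta_1k^\vartheta)$ for all $k\ge1$. Here $\beta_0,\beta_1,\vartheta>0$.

Define the conditional risk, the generalization error and its infimum by
$$
Q(x,t)=\frac{1+f_P(x)}2V(t)+\frac{1-f_P(x)}2V(-t),
$$
$$
\mathcal E(f)=\int_ZV(yf(x))\,dP=\int_XQ(x,f(x))\,dP_X,\qquad\mathcal E^*=\int_X\inf_tQ(x,t)\,dP_X.
$$
In [4], $\mathcal E^*$ is written $\mathcal E^V(f_P^V)$. Let $f_\lambda$ minimize $\mathcal E(f)+\lambda\|f\|^2$ over $\mathcal H_K$. The **regularization error** is $\mathcal D(\lambda)=\mathcal E(f_\lambda)-\mathcal E^*+\lambda\|f_\lambda\|^2$.

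**Assumption 2.2.** *For some $0<r\le1$ and $C_r>0$, we have $\mathcal D(\lambda)\le C_r\lambda^r$ for $0<\lambda\le1$.*

**Definition 2.2.** The kernel condition of order $s$ holds if, for some $\kappa_s>0$,
$$
K(x,x)-2K(x,x')+K(x',x')\le\kappa_s^2|x-x'|^{2s},\qquad x,x'\in X.\tag{2.2}
$$

**Definition 2.3.** The Tsybakov noise condition with exponent $0\le\tau\le\infty$ holds if, for some $C_\tau>0$,
$$
P_X\{|f_P|\le C_\tau t\}\le t^\tau,\qquad t>0.\tag{2.3}
$$
For $\tau=\infty$ this means that $|f_P|\ge C_\tau$ almost surely.

When $p>0$, put $\rho=1$. When $p=0$, we assume (2.3) throughout and put $\rho=\frac{\tau+1}{\tau+2}$, with $\rho=1$ for $\tau=\infty$. The constant $\widetilde C$ below is independent of $m$, $\delta$, $\alpha$ and $\zeta$. We begin with smooth kernels.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold with $r=1$, let $K\in C^\infty(X\times X)$, and let the sample be exponentially β-mixing. Let $0<\zeta<1$, $0<\delta<1$ and $\lambda=m^{-\alpha}$ with $0<\alpha\le\zeta/2$. If*
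$$
\beta_1m^{(1-\zeta)\vartheta}\ge\log(\beta_0m^\zeta/\delta),\tag{2.4}
$$
*then with confidence $1-\delta$,*
$$
\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\le\widetilde C\log\frac e\delta\;m^{-\rho\alpha}.
$$

The general results are as follows.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 and condition (2.2) hold, and let the sample be algebraically β-mixing. Let $0<\zeta<\frac\vartheta{1+\vartheta}$, $0<\delta<1$ and $\lambda=m^{-\alpha}$ with $\alpha>0$. If*
$$
m^{\vartheta-\zeta(1+\vartheta)}\ge\beta_0/\delta,\tag{2.5}
$$
*then with confidence $1-\delta$,*
$$
\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\le\widetilde C\log\frac e\delta\;m^{-\rho\min\{\alpha r,\ \zeta-\alpha\}}.\tag{2.6}
$$

**Theorem 2.3.** *For an exponentially β-mixing sample, Theorem 2.2 holds for every $0<\zeta<1$, with (2.4) in place of (2.5).*

**Remark 2.1 (these results contain those of [4]).** Theorems 2.2 and 2.3 of [4] also assume $q>1/2$, $m\ge8^{1/\zeta}$ and a covering number bound with exponent $\iota>0$. Write
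$$
B=\frac{(2q-1)\zeta}{(2+\iota)(1+2q)},\qquad L_\eta=2\log\frac2\eta+1.
$$
Those theorems take $0<\alpha<4B/3$ and $0<\eta<2B-\alpha$, and require (2.5) or (2.4) with $L_\eta\beta_0$ in place of $\beta_0$. They concern the same classifier, since truncation preserves signs. Their bound is a constant times $(\log\frac2\eta)^2\log(8L_\eta/\delta)\,m^{-\rho\xi}$, where
$$
\begin{aligned}
\xi=\min\Big\{&\alpha r,\ \frac{q\zeta}{1+2q},\ \frac{\alpha(r-1)+\zeta}2,\ B-\frac{\alpha(1-r)}2,\\
&\frac{(6+\iota)B}4-\frac\alpha2,\ B-\frac{\alpha(3-r)-\zeta}4,\ 2B-\alpha-\eta\Big\}.
\end{aligned}
$$
Since $2B<\zeta<1$, the first and last entries give $\xi\le\min\{\alpha r,\zeta-\alpha\}$. Also $\eta<1$, so $L_\eta>1$ and $\log\frac2\eta>\log2$. Hence their sample size conditions imply ours, and (2.6) implies their bound with a constant independent of $m$, $\delta$ and $\eta$.

In the same way, Theorem 2.1 of [4] follows from our Theorem 2.1 with $\alpha=\frac{(2q-1)\zeta}{2(1+2q)}$, since its exponent is $\rho(\alpha-\eta)$ with $0<\eta<\alpha$. We read its condition "$\zeta>0$" as $0<\zeta<1$, the range in the theorem from which it is deduced there.

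The choice $\alpha=\zeta/(1+r)$ in (2.6) gives the exponent $\rho\zeta r/(1+r)$, which is larger than every value of $\rho\xi$.

**Remark 2.2 (the condition on $f_P$).** The statements in [4] do not list the hypothesis $f_P\in C^s(X)$, but their constants contain $|f_P|_{C^s}$ through [4, Proposition 3.1]. Without this hypothesis they are false.

To see this, take $X=[0,1]$ and $K\equiv1$. Let $P_X$ and $P_X^{(i)}$ be the point masses at $0$ and $2^{-i}$. Put $f_P(0)=1/2$ and $f_P(x)=-1$ for $x>0$. The sample is deterministic, so $\beta\equiv0$. Conditions (2.1)–(2.3) hold, and so does the covering number bound, since $\mathcal H_K$ consists of the constants. Assumption 2.2 holds with $r=1$ because $Q(0,\cdot)$ attains its minimum. Yet every label is $-1$, so $f_{\mathbf z,\lambda}<0$, and the excess misclassification error is $1/2$ for all $m$ and $\lambda$.

## 3. Error analysis

We first reduce misclassification error to generalization error. The following comparison is due to Benabid, Fan and Xiang [3]. We prove it by the usual pointwise argument, as in [2].

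**Lemma 3.1.** *There is a constant $C_V$ such that every bounded measurable $f$ satisfies*
$$
\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)\le C_V(\mathcal E(f)-\mathcal E^*)^\rho.
$$

**Proof.** Let $\Delta=\mathcal E(f)-\mathcal E^*$ and $A=\{\operatorname{sgn}(f)\ne f_c\}$. The left side equals $\int_A|f_P|\,dP_X$. Convexity gives $V(t)\ge1-t$, so $Q(x,f(x))\ge1-f_P(x)f(x)\ge1$ on $A$. Therefore
$$
\Delta\ge\int_A\big(1-\inf_tQ(x,t)\big)\,dP_X.
$$
If $p>0$, the choice $t=\frac p{1+p}f_c(x)$ gives $Q(x,t)=1-\frac p{1+p}|f_P(x)|$, which proves the claim.

If $p=0$, then $V'$ is Lipschitz with constant $L=(q+1)/q$, so $Q(x,t)\le1-f_P(x)t+Lt^2/2$. The choice $t=f_P(x)/L$ gives $\int_Af_P^2\,dP_X\le2L\Delta$. This settles the cases $\Delta=0$ and $\tau=\infty$. Otherwise, split $A$ according to whether $|f_P|\le C_\tau t$. By (2.3),
$$
\int_A|f_P|\,dP_X\le C_\tau t^{\tau+1}+\frac{2L\Delta}{C_\tau t},
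$$
and we take $t=\Delta^{1/(\tau+2)}$. □

### 3.1. Error decomposition

Fix $0<\lambda\le1$. Comparison with $f=0$ shows that $f_{\mathbf z,\lambda}$ and $f_\lambda$ have norm at most $\lambda^{-1/2}$. Put
$$
\mathcal B=\{h\in\mathcal H_K:\|f_\lambda+h\|\le\lambda^{-1/2}\},\qquad g_h(z)=V\big(y(f_\lambda+h)(x)\big)-V(yf_\lambda(x)).
$$
Since $V$ is 1-Lipschitz, all $h,h'\in\mathcal B$ satisfy
$$
|g_h(z)|\le|h(x)|\le2\kappa/\sqrt\lambda,\qquad|g_h(z)-g_{h'}(z)|\le|h(x)-h'(x)|.\tag{3.1}
$$
For a nonempty set $I\subset\{1,\dots,m\}$, define
$$
W_I(\mathbf z)=\sup_{h\in\mathcal B}\sum_{i\in I}\Big(\int_Zg_h\,dP^{(i)}-g_h(z_i)-\lambda\|h\|^2\Big).
$$
This is measurable because $\mathcal H_K$ is separable.

**Lemma 3.2.** *We have $\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*\le\mathcal D(\lambda)+\mathcal P(m,\lambda)+\mathcal S(\mathbf z,\lambda)$, where the **drift error** and the **sample error** are*
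$$
\mathcal P(m,\lambda)=\sup_{h\in\mathcal B}\frac1m\sum_{i=1}^m\int_Zg_h\,d(P-P^{(i)}),\qquad\mathcal S(\mathbf z,\lambda)=\frac1mW_{\{1,\dots,m\}}(\mathbf z).
$$

**Proof.** Subtract $\lambda\|f-f_{\mathbf z,\lambda}\|^2$ from the objective in (1.1). The result is still convex, since the quadratic terms cancel, and its derivative still vanishes at $f_{\mathbf z,\lambda}$. Its value at $f_{\mathbf z,\lambda}$ is therefore at most its value at $f_\lambda$. With $h=f_{\mathbf z,\lambda}-f_\lambda\in\mathcal B$, this gives
$$
\frac1m\sum_{i=1}^mg_h(z_i)+\lambda\|h\|^2\le\lambda\|f_\lambda\|^2.
$$
Insert this in the identity $\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*=\mathcal D(\lambda)+\int_Zg_h\,dP-\lambda\|f_\lambda\|^2$, then add and subtract $\frac1m\sum_i\int_Zg_h\,dP^{(i)}$. □

### 3.2. Bounds on drift error

The drift is controlled by a Hölder norm, as in [4].

**Proposition 3.1.** *Under Assumption 2.1 and (2.2),*
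$$
\mathcal P(m,\lambda)\le\frac{C_1}{m\sqrt\lambda},\qquad C_1=\frac{2C\omega}{1-\omega}\big(1+\kappa+\kappa_s+\kappa|f_P|_{C^s}\big).
$$

**Proof.** Since $V$ is positive and 1-Lipschitz with $V(0)=1$,
$$
0\le Q(x,t)\le1+|t|,\qquad|Q(x,t)-Q(x',t')|\le|t-t'|+|t'|\,|f_P(x)-f_P(x')|.
$$
Condition (2.2) says that $\|K_x-K_{x'}\|\le\kappa_s|x-x'|^s$, so $|f|_{C^s}\le\kappa_s\|f\|$. Hence $\|f\|\le\lambda^{-1/2}$ implies
$$
\|Q(\cdot,f(\cdot))\|_{C^s}\le\big(1+\kappa+\kappa_s+\kappa|f_P|_{C^s}\big)\lambda^{-1/2}.
$$
The conditional mean of $g_h$ given $x$, under $P$ or any $P^{(i)}$, is $Q(x,(f_\lambda+h)(x))-Q(x,f_\lambda(x))$. Apply (2.1) to both terms and sum over $i$. □

### 3.3. Bounds on sample error

Put $\gamma=4\kappa^2/\lambda$. For independent observations, $W_I$ has size $\gamma$ regardless of the cardinality of $I$.

**Lemma 3.3.** *If the $z_i$, $i\in I$, are independent with laws $P^{(i)}$, then $\mathbb E\,e^{W_I/\gamma}\le\sqrt2$.*

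**Proof.** Let $n=|I|$. All sums run over $I$. For bounded functions $F$ of $h\in\mathcal B$, consider the convex functional
$$
\Phi(F)=\exp\Big(\frac1\gamma\sup_{h\in\mathcal B}\big\{F(h)-n\lambda\|h\|^2\big\}\Big).
$$
Take an independent copy $(z_i')$ of $(z_i)$ and independent uniform signs $\varepsilon_i$. Jensen's inequality, symmetry and convexity give
$$
\mathbb E\,e^{W_I/\gamma}\le\mathbb E\,\Phi\Big(\sum\varepsilon_i\big(g_h(z_i')-g_h(z_i)\big)\Big)\le\mathbb E\,\Phi\Big(2\sum\varepsilon_ig_h(z_i)\Big).
$$

Now fix the $z_i$. Replacing $g_h(z_i)$ by $h(x_i)$, one index at a time, cannot decrease the expectation over the signs. This is the contraction argument of [11], which goes as follows. Fix all signs except $\varepsilon_i$, let $G(h)$ collect the other terms inside the supremum, and set
$$
u_\pm=\sup_h\{G(h)\pm2g_h(z_i)\},\qquad v_\pm=\sup_h\{G(h)\pm2h(x_i)\}.
$$
By (3.1),
$$
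\begin{aligned}
M&:=\max\{u_+,u_-\}=\sup_h\{G(h)+2|g_h(z_i)|\}\le\max\{v_+,v_-\},\\
T&:=u_++u_-=\sup_{h,h'}\{G(h)+G(h')+2|g_h(z_i)-g_{h'}(z_i)|\}\le v_++v_-.
\end{aligned}
$$
The expression $e^{M/\gamma}+e^{(T-M)/\gamma}$ increases in $M$ for $M\ge T/2$, and it increases in $T$. Raising first $M$ and then $T$ gives $e^{u_+/\gamma}+e^{u_-/\gamma}\le e^{v_+/\gamma}+e^{v_-/\gamma}$, as required.

After all the replacements, the argument of $\Phi$ is $2\langle S,h\rangle$, where $S=\sum\varepsilon_iK_{x_i}$. Completing the square gives $2\langle S,h\rangle-n\lambda\|h\|^2\le\|S\|^2/(n\lambda)$. So it remains to bound $\mathbb E\exp(\|S\|^2/(4n\kappa^2))$.

As in the classical proof of Khintchine's inequality, expand $\|S\|^{2k}=\big(\sum_{i,j}\varepsilon_i\varepsilon_jK(x_i,x_j)\big)^k$. Each product of signs has mean $0$ or $1$, which is at most the mean of the same product of independent standard normal variables. Since $|K|\le\kappa^2$, we get $\mathbb E\|S\|^{2k}\le(n\kappa^2)^k\,\mathbb EN^{2k}$, with $N$ standard normal. Summing the exponential series gives
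$$
\mathbb E\exp\frac{\|S\|^2}{4n\kappa^2}\le\mathbb E\,e^{N^2/4}=\sqrt2.\qquad\square
$$

To pass to dependent observations, we split the indices into residue classes.

**Proposition 3.2.** *For every integer $1\le a\le m$ and every $0<\delta<1$, with confidence $1-\delta$,*
$$
\mathcal S(\mathbf z,\lambda)\le\frac{4\kappa^2a}{\lambda m}\log\frac e\delta+\frac{4\kappa\,\beta(a)}{\delta\sqrt\lambda}.
$$

**Proof.** Let $I$ be one of the $a$ residue classes modulo $a$ in $\{1,\dots,m\}$, and put $\Psi_I=\big(W_I-\gamma\log\frac1\delta\big)_+$. Let $\mathbf z^*$ be independent of $\mathbf z$, with independent coordinates of laws $P^{(i)}$. Lemma 3.3 and the inequality $t_+\le e^{t-1}$ give
$$
\mathbb E\Psi_I(\mathbf z^*)\le\gamma\delta\sqrt2/e\le\gamma\delta.
$$

By (3.1), changing one coordinate changes $\Psi_I$ by at most $b=4\kappa/\sqrt\lambda$. Replace $z_i$ by $z_i^*$ for $i\in I$, in decreasing order of $i$. At the step for $i$, condition on $\sigma_1^{i-a}$ (trivial if $i\le a$) and on the $z_k^*$ with $k>i$. This fixes every other argument of $\Psi_I$. The conditional laws of $z_i$ and $z_i^*$ are $\operatorname{Prob}(z_i\in\cdot\,|\sigma_1^{i-a})$ and $P^{(i)}$. The step therefore changes the expectation by at most
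$$
b\;\mathbb E\sup_A\big|\operatorname{Prob}(z_i\in A|\sigma_1^{i-a})-P^{(i)}(A)\big|\le b\,\beta(a).
$$
Thus $\mathbb E\Psi_I(\mathbf z)\le\gamma\delta+|I|\,b\,\beta(a)$.

Sum over the $a$ classes and apply Markov's inequality. With confidence $1-\delta$, we have $\sum_I\Psi_I\le a\gamma+mb\beta(a)/\delta$. A supremum of a sum is at most the sum of the suprema, so on this event
$$
m\,\mathcal S(\mathbf z,\lambda)\le\sum_IW_I\le a\gamma\log\frac1\delta+\sum_I\Psi_I\le a\gamma\log\frac e\delta+\frac{mb\,\beta(a)}\delta.\qquad\square
$$

## 4. Proofs of main results

We prove the two general theorems together, and then the special case.

**Proof of Theorems 2.2 and 2.3.** Take $a=\lceil m^{1-\zeta}\rceil$, so that $1\le a\le m$ and $a/m\le2m^{-\zeta}$. Condition (2.5) in the algebraic case, or (2.4) in the exponential case, gives $\beta(a)\le\delta m^{-\zeta}$. By Lemma 3.2 and Propositions 3.1 and 3.2, with confidence $1-\delta$,
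$$
\begin{aligned}
\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*&\le C_r\lambda^r+\frac{C_1}{m\sqrt\lambda}+\frac{4\kappa^2a}{\lambda m}\log\frac e\delta+\frac{4\kappa\,\beta(a)}{\delta\sqrt\lambda}\\
&\le C_rm^{-\alpha r}+(C_1+8\kappa^2+4\kappa)\log\frac e\delta\;m^{-(\zeta-\alpha)}.
\end{aligned}
$$
Since $\rho\le1\le\log(e/\delta)$, Lemma 3.1 yields (2.6) with $\widetilde C=C_V(C_r+C_1+8\kappa^2+4\kappa)^\rho$. □

**Proof of Theorem 2.1.** The left side of (2.2) is a mixed second difference of $K$, so it is $O(|x-x'|^2)$ when $K$ is smooth. Since $X$ is bounded and $s\le1$, condition (2.2) holds. Apply Theorem 2.3 with $r=1$, noting that $\min\{\alpha,\zeta-\alpha\}=\alpha$. □
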